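# A Non-Asymptotic Intrinsic Bayesian Cramér–Rao Bound, with an Asymptotically Sharp Constant for Covariance Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intrinsic Bayesian Cramér–Rao bound of Bouchard, Renaux, Ginolhac and Breloy compares the mean squared Riemannian error with $\operatorname{Tr}(F_B^{-1})$, where $F_B$ is the Bayesian Fisher matrix in an orthonormal frame. Its derivation drops curvature terms and uses a condition that depends on the estimator. We prove an inequality that needs neither step. It holds on Hadamard manifolds with a frame invariant under a simply transitive group of isometries, for weakly differentiable densities with finite Fisher information.

We then consider $n$ complex Gaussian samples in dimension $p\ge2$, with the affine invariant distance and the Bartlett frame used by those authors. Let $\kappa(n,p)$ be the largest constant such that $\kappa(n,p)\operatorname{Tr}(F_B^{-1})$ is a lower bound for every regular prior and every estimator. We determine $\kappa(n,p)$ within a factor $6$ for all $n$ and $p$. It is always less than $1$, it tends to $1$ exactly when $p/n\to0$, and it is asymptotic to $\frac{n}{2p}\log^2\frac pn$ as $p/n\to\infty$. For an inverse Wishart prior with $p+1$ degrees of freedom, $\operatorname{Tr}(F_B^{-1})$ exceeds the risk of the maximum a posteriori estimator by an unbounded factor as $p/n\to\infty$.

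## I. Introduction

A Bayesian performance bound tells a designer what accuracy no estimator can exceed. For a vector parameter, the Van Trees inequality [2] bounds the mean squared error by the trace of the inverse Bayesian Fisher matrix, whatever the bias of the estimator. For a parameter such as a covariance matrix, the error is often better measured by a Riemannian distance $d_R$. Cramér–Rao bounds for such distances were developed by Hendriks [4], Oller and Corcuera [5], and Smith [3].

Bouchard, Renaux, Ginolhac and Breloy [1] carried Smith's approach over to random parameters. They write the score in an orthonormal frame, average its outer product into a matrix $F_B$, and obtain the approximate bound

$$\mathbb E\,d_R^2(\theta,\hat\theta)\ \ge\ \operatorname{Tr}(F_B^{-1}).\tag{1}$$

For Gaussian data with an inverse Wishart prior, they evaluate $F_B$ in a frame built from the Bartlett decomposition. The result closely matches their simulations in dimension $5$. We ask how much of (1) holds as an exact statement, for all estimators and in all dimensions.

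Our results fall into two parts.

- **A general inequality.** On a Hadamard manifold with an invariant frame, we bound the risk by the Moreau envelope of a function whose value at the origin is $\operatorname{Tr}(F_B^{-1})$ (Theorem 1). No assumption is made on the estimator. The bound is optimal within a factor $2$ when the uncertain directions commute (Theorem 2).

  Exact Van Trees inequalities in geometric form were given by Jupp [7], Tsang [8], and Sun, Lin and Liu [9], following the Euclidean work of Gill and Levit [6]. Wahl [10] uses group equivariance for eigenspace estimation. Khan and Chirikjian [11] give non-Bayesian bounds on homogeneous spaces, which involve a matrix depending on the estimator. To our knowledge, none of these works determines the valid constant in (1). Our proof combines the Hessian identity behind [3], [4] with the variance inequality for barycenters [12], [13]. The new step is to move the error to the origin by the group and recenter it at its barycenter. This cancels the terms caused by the rotation of the frame.

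- **The constant for covariance estimation.** In the Bartlett frame, (1) holds for Gaussian data and every regular prior once its right side is multiplied by an explicit factor $w(p/n)$ (Theorem 3). We construct priors showing that this factor is optimal up to an absolute constant, and asymptotically exact as $p/n\to\infty$ (Theorem 4). We also show that the inverse Wishart bound [1, Thm. 5] fails in high dimension (Proposition 1).

Section II recalls the background. Section III proves the general inequality and its converse. Section IV treats covariance matrices, with proofs in the appendices, and Section V gives numerical values.

*Notations.* The conjugate transpose is $^H$, and $\|\cdot\|$ is the Frobenius norm for matrices. We write $A\succeq B$ if $A-B$ is positive semidefinite. The sets of $p\times p$ Hermitian and Hermitian positive definite matrices are $\mathcal H_p$ and $\mathcal H_p^{++}$. The risk of an estimator is $\mathcal R(\hat\theta)=\mathbb E\,d_R^2(\theta,\hat\theta)$, where the expectation is over the data and the parameter.

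## II. The intrinsic Bayesian bound and invariant frames

### A. The bound of Bouchard et al.

Let $\mathcal M$ be a Riemannian manifold of dimension $d$ with an orthonormal frame $\Omega_1,\dots,\Omega_d$. Let $f(y,\theta)$ be the joint density of the data and the parameter, the reference measure on $\mathcal M$ being $\mu$. The score and the Bayesian Fisher matrix are

$$s_i=\Omega_i\log f(y,\theta),\qquad F_B=\mathbb E[ss^T].$$

Inequality (1) is [1, Cor. 2]. Besides neglecting curvature terms, it uses [1, Assumption 5], which requires the components of $\nabla(f\log_\theta\hat\theta)$ in the frame to integrate to zero. For a constant frame in $\mathbb R^d$ this is a boundary condition. For a moving frame it is a real restriction on $\hat\theta$, because integration by parts also differentiates the frame.

### B. Invariant frames on Hadamard manifolds

A Hadamard manifold is complete, simply connected and nonpositively curved. We use two standard comparison facts [12], [13]. First,

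$$d_R(x',x'')\ge\|\log_xx'-\log_xx''\|\quad\text{for all }x,x',x''.\tag{2}$$

Second, the function $x\mapsto\frac12d_R^2(x,Y)$ is smooth, with gradient $-\log_xY$. If the curvature is at least $-k^2$, its Hessian $Q_Y$ at $x$ satisfies

$$I\preceq Q_Y\preceq(1+k\,d_R(x,Y))\,I.\tag{3}$$

Suppose a Lie group $G$ acts simply transitively on $\mathcal M$ by isometries. Every homogeneous Hadamard manifold has such a group [14], and its curvature is bounded. Fix an origin $o$ and identify $g\in G$ with $\theta=g\cdot o$. Each $Z$ in the Lie algebra defines the Killing field

$$V_Z(x)=\tfrac{d}{dt}\big|_{t=0}\,e^{tZ}\cdot x.$$

Choose a basis $Z_1,\dots,Z_d$ such that the fields $V_i=V_{Z_i}$ are orthonormal at $o$. The associated *invariant frame* is

$$\Omega_i(g\cdot o)=\tfrac{d}{dt}\big|_{t=0}\,g\,e^{tZ_i}\cdot o.$$

The $\Omega_i$ are orthonormal everywhere. The $V_i$ form a basis everywhere, but in general not an orthonormal one. For a $d\times d$ matrix $K\succeq0$, set

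$$\mathcal E_K(x)=\sum_{i,j}K_{ij}\langle V_i(x),V_j(x)\rangle,\qquad \mathcal B(K)=\min_{x\in\mathcal M}\big\{d_R^2(o,x)+\mathcal E_K(x)\big\}.\tag{4}$$

Thus $\mathcal E_K(o)=\operatorname{Tr}K$, and $\mathcal B(K)$ is the Moreau envelope of $\mathcal E_K$ at $o$. It is nondecreasing in $K$.

## III. A non-asymptotic intrinsic Bayesian Cramér–Rao bound

### A. Hypotheses

**Assumption 1.** $\mathcal M$ is a Hadamard manifold with an invariant frame. The measure $\mu$ has a smooth positive density, and each element of $G$ maps $\mu$ to a constant multiple of itself.

The divergence $a_i$ of $\Omega_i$ with respect to $\mu$ is then $G$-invariant, hence constant. Admissible measures include the Riemannian volume, the right Haar measure of $G$, and the Lebesgue measure on $\mathcal H_p^{++}$ used in [1].

**Assumption 2.** For almost every $y$, the function $f(y,\cdot)$ has a locally integrable weak gradient. The matrix $F_B$ is finite and nonsingular.

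We put $s=0$ where $f=0$. The weak gradient vanishes almost everywhere on that set, so $\Omega_if=s_if$.

### B. Main theorem

**Theorem 1 (Bound for every estimator).** *Under Assumptions 1 and 2, every estimator satisfies*

$$\mathcal R(\hat\theta)\ \ge\ \mathcal B(F_B^{-1}).$$

*Proof.* We may assume that the risk is finite. With $\theta=g\cdot o$, put $Y=g^{-1}\cdot\hat\theta$, so that $d_R(\theta,\hat\theta)=d_R(o,Y)$. Let $x$ minimize $\mathbb E\,d_R^2(\cdot,Y)$ and put $\xi=\log_xY$. The first-order condition is $\mathbb E\xi=0$. By (2),

$$\mathcal R(\hat\theta)\ge\mathbb E\|\log_xo-\xi\|^2=d_R^2(o,x)+\mathbb E\|\xi\|^2.\tag{5}$$

It remains to show that $\mathbb E\|\xi\|^2\ge\mathcal E_{F_B^{-1}}(x)$.

Moving $\theta$ along $\Omega_i$ replaces $Y$ by $e^{-tZ_i}\cdot Y$. If $\varphi\in C_c^1(\mathcal M)$, then for fixed data $\varphi(Y)$ is a compactly supported function of $\theta$. Integration by parts in $\theta$ gives

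$$\mathbb E[\varphi(Y)s_i]=\mathbb E[(V_i\varphi)(Y)]-a_i\,\mathbb E\varphi(Y).\tag{6}$$

We want to apply this to $\varphi_v(Y)=\langle\log_xY,v\rangle$, where $v\in T_x\mathcal M$. The function $\frac12d_R^2(x,Y)$ is unchanged when both points move along the flow of $V_i$. Therefore

$$V_i^{Y}\big(\tfrac12d_R^2(x,Y)\big)=\langle\log_xY,V_i(x)\rangle,$$

where $V_i^Y$ acts on the variable $Y$. This identity holds for all pairs of points. Differentiating it in $x$ along $v$ yields

$$(V_i\varphi_v)(Y)=\langle Q_YV_i(x),v\rangle-\langle\xi,\nabla_vV_i\rangle.\tag{7}$$

The vector $\nabla_vV_i\in T_x\mathcal M$ is not random.

By (3) and (7), the derivative of $\xi$ along $V_i$ has norm at most $C(1+\|\xi\|)$. Let $\psi$ be smooth and compactly supported, with $\psi=1$ near $0$. The functions $\psi(\|\xi\|^2/r^2)\varphi_v$ and their derivatives along $V_i$ are bounded by $C'(1+\|\xi\|)$, uniformly in $r$. Letting $r\to\infty$, dominated convergence extends (6) to $\varphi_v$.

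Since $\mathbb E\xi=0$, the last terms of (6) and (7) both drop out in expectation. Put $\bar Q=\mathbb EQ_Y\succeq I$, and let $J$ be the matrix with columns $V_i(x)$ in an orthonormal basis of $T_x\mathcal M$. We have shown that

$$\mathbb E[\xi s^T]=\bar QJ.\tag{8}$$

The second moment matrix of $\xi-\bar QJF_B^{-1}s$ is positive semidefinite, so

$$\mathbb E[\xi\xi^T]\succeq\bar Q\,JF_B^{-1}J^T\,\bar Q.$$

As $\bar Q^2\succeq I$, taking traces gives $\mathbb E\|\xi\|^2\ge\operatorname{Tr}(JF_B^{-1}J^T)=\mathcal E_{F_B^{-1}}(x)$. With (5), this proves the theorem. ∎

For translations of $\mathbb R^d$, the function $\mathcal E_K$ is constant, and Theorem 1 is the trace form of the Van Trees inequality.

**Remark 1.** The proof of (8) uses only that $F_B$ is finite. Since $\bar QJ$ is invertible, $F_B$ is automatically nonsingular when some estimator has finite risk.

### C. Optimality in commuting directions

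Write $Z(z)=\sum_iz_iZ_i$ for $z\in\mathbb R^d$.

**Theorem 2 (Converse).** *Let Assumption 1 hold with $\mu$ the right Haar measure. Let $K\succeq0$ be such that the elements $Z(z)$, $z\in\operatorname{range}K$, commute. The infimum of $\mathcal R(\hat\theta)$ over all estimators, and all models and priors satisfying Assumption 2 and $F_B^{-1}\succeq K$, lies between $\mathcal B(K)$ and $2\mathcal B(K)$.*

*Proof.* The lower bound follows from Theorem 1. For the upper bound, take data independent of $\theta$ and let $g=g_0e^{Z(z)}$. Here $z\sim\mathcal N(0,K)$, and $g_0$ is independent of $z$. The density $\chi$ of $g_0$ is the square of a smooth function with compact support near the identity. The prior density is

$$f(g)=\mathbb E_z\,\chi(ge^{-Z(z)}).$$

Differentiating along $\Omega_i$ amounts to differentiating $\chi$ in the direction $\operatorname{Ad}(e^{Z(z)})Z_i$, whose norm is at most $e^{C\|z\|}$. Since $\chi$ has finite Fisher information, the Cauchy–Schwarz inequality shows that $F_B$ is finite.

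For $v\in\operatorname{range}K$, commutativity lets us differentiate the Gaussian density instead. With $K^+$ the pseudoinverse,

$$\sum_iv_i\Omega_if(g)=-\mathbb E_z\big[\chi(ge^{-Z(z)})\,v^TK^+z\big].$$

Cauchy–Schwarz now gives $v^TF_Bv\le v^TK^+v$. Hence $K^{1/2}F_BK^{1/2}\preceq I$.

Let the estimator be the constant $x$ attaining the minimum in (4). The curve $t\mapsto e^{tZ}\cdot x$ has constant speed $\|V_Z(x)\|$. Passing through the points $g\cdot x$ and $g_0\cdot x$, we get

$$d_R(g\cdot o,x)\le d_R(o,x)+\|V_{Z(z)}(x)\|+d_R(g_0\cdot x,x).$$

The last term is uniformly small when the support of $\chi$ is small, and $\mathbb E\|V_{Z(z)}(x)\|^2=\mathcal E_K(x)$. So the risk can be made at most $2\mathcal B(K)+\epsilon$ for any $\epsilon>0$. By Remark 1, $F_B$ is nonsingular, and $K^{1/2}F_BK^{1/2}\preceq I$ is then equivalent to $F_B^{-1}\succeq K$. ∎

## IV. The best constant for covariance matrix estimation

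### A. Data model and the Bartlett frame

Equip $\mathcal H_p^{++}$ with the affine invariant metric, for which

$$d_R(\Sigma,\hat\Sigma)=\|\log(\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2})\|.$$

This is a Hadamard manifold. The group of upper triangular matrices $T$ with positive diagonal acts simply transitively on it by the isometries $P\mapsto TPT^H$. We take $o=I$, and $\mu$ is the Lebesgue measure.

Let $E_1,\dots,E_{p^2}$ be the canonical orthonormal basis of $\mathcal H_p$. It consists of the matrices $e_je_j^T$ and, for $j<l$, the matrices $(e_je_l^T+e_le_j^T)/\sqrt2$ and $\mathrm i(e_je_l^T-e_le_j^T)/\sqrt2$. Let $Z_i$ be the upper triangular matrix with real diagonal such that $Z_i+Z_i^H=E_i$. The invariant frame is

$$\Omega_i(\Sigma)=TE_iT^H,\qquad\Sigma=TT^H.$$

This is the frame of [1, App. B], and we call it the *Bartlett frame*.

In the Gaussian model, $y_1,\dots,y_n$ are independent $\mathcal{CN}(0,\Sigma)$ vectors given $\Sigma$. Call a prior *regular* if its density has a locally integrable weak gradient and its Fisher matrix $F_{\rm prior}$ is finite. The Fisher metric of one sample is the affine invariant metric [3], so

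$$F_B=nI+F_{\rm prior}\succeq nI.$$

### B. A closed-form bound

Let $W$ be the Lambert function, defined by $W(c)e^{W(c)}=c$. For $c>0$, put

$$w(c)=\min_{h\ge0}\Big\{\frac{h^2}{2c}+e^{-h}\Big\}=\frac{W(c)^2+2W(c)}{2c}.\tag{9}$$

The first expression shows that $w$ decreases, that $c\,w(c)$ increases, and that $1-c/2\le w(c)\le1$. The second shows that $w(c)\sim(\log^2c)/(2c)$ as $c\to\infty$.

**Theorem 3 (Bound for covariance matrices).** *Consider any model and prior on $\mathcal H_p^{++}$ satisfying Assumption 2 in the Bartlett frame. Every estimator satisfies*

$$\mathcal R(\hat\Sigma)\ \ge\ w(\gamma)\operatorname{Tr}(F_B^{-1}),\qquad\gamma=p\,\frac{\operatorname{Tr}(F_B^{-2})}{\operatorname{Tr}(F_B^{-1})}.$$

*In the Gaussian model with a regular prior, $\gamma\le p/n$, so the factor is at least $w(p/n)$.*

*Proof.* See Appendix A. ∎

### C. Sharpness of the constant

For the Gaussian model, define

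$$\kappa(n,p)=\inf\frac{\mathcal R(\hat\Sigma)}{\operatorname{Tr}(F_B^{-1})},$$

where the infimum is over all regular priors and all estimators. This is the largest constant with which (1) always holds in the Bartlett frame.

**Theorem 4 (Best constant).** *Let $n\ge1$, $p\ge2$ and $c=p/n$.*

1. *We have $w(c)\le\kappa(n,p)\le6\,w(c)$. As $n$ and $p$ both tend to infinity, $6$ can be replaced by $3/2+o(1)$.*
2. *We have $\min(c,1)/1200\le1-\kappa(n,p)\le c/2$. In particular, $\kappa(n,p)<1$, and $\kappa(n,p)\to1$ if and only if $p/n\to0$.*
3. *As $p/n\to\infty$, uniformly in $n$,*
$$\kappa(n,p)=(1+o(1))\,\frac n{2p}\log^2\frac pn.$$

*All the upper bounds on $\kappa$ also hold when $F_B$ is computed in the frame $\Sigma^{1/2}E_i\Sigma^{1/2}$ of [3].*

*Proof.* See Appendix B. ∎

So (1) is asymptotically valid in the Bartlett frame, uniformly over regular priors, exactly when $n\gg p$. This threshold is the square root of the dimension $p^2$ of the manifold.

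### D. The inverse Wishart prior

The priors behind Theorem 4 are built for the purpose. The conjugate prior of [1] also violates (1). Its density is proportional to

$$|\Sigma|^{-(\nu+p)}\exp\big(-(\nu-p)\operatorname{Tr}(\Sigma^{-1}\Sigma_0)\big).$$

Put $N=n+\nu$ and $\Psi=(\nu-p)\Sigma_0+\sum_ky_ky_k^H$. The maximum a posteriori estimator is $\hat\Sigma_{\rm MAP}=\Psi/(N+p)$.

**Proposition 1.** *For $\nu\ge p+1$, $n\ge1$ and any $\Sigma_0\in\mathcal H_p^{++}$, in the Bartlett frame,*

$$\mathcal R(\hat\Sigma_{\rm MAP})\le14N,\qquad\operatorname{Tr}(F_B^{-1})\ge p\log\Big(1+\frac{2p}{N-p+1}\Big)-p.$$

*For $\nu=p+1$ and $p/n\to\infty$, it follows that*

$$\frac{\operatorname{Tr}(F_B^{-1})}{\mathcal R(\hat\Sigma_{\rm MAP})}\ge\Big(\frac1{14}-o(1)\Big)\log\frac pn.$$

*Proof.* See Appendix C. ∎

Thus [1, Thm. 5], which is stated for every estimator, does not hold as an exact inequality, even up to an absolute constant. This failure occurs far from the setting of the experiments in [1].

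**Remark 2.** The failure can be traced to [1, Assumption 5]. Under that assumption, the calculation in [1] identifies the correlation between the error and the score with an averaged Hessian, which dominates $I$ by (3). The argument following (8) would then give (1) exactly. Hence the assumption fails in each of our counterexamples to (1).

### E. Proofs outline

For Theorem 3, we write $\mathcal E_K(e^X)$ as a positive combination of exponentials of differences of eigenvalues of $X$. This is the convexity mechanism of Kempf and Ness [15]. Jensen's and Bessel's inequalities then limit how fast $\mathcal E_K$ can decay away from $I$.

For Theorem 4, the prior leaves only the off-diagonal part of the last column of $T$ substantially uncertain. These $2(p-1)$ real coordinates contribute about $2p/n$ to $\operatorname{Tr}(F_B^{-1})$, but the distance grows only logarithmically in them. Shrinking the last diagonal entry of the estimated factor gives the sharp constant. Rescaling a Cholesky factor to lower the risk is an idea of James and Stein [16].

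For Proposition 1, the diagonal of $F_B$ produces a harmonic sum, while the logarithmic loss has a bounded average over the eigenvalues.

## V. Numerical values

The table brackets the limit points of $\kappa(n,p)$ as $n\to\infty$ with $p/n\to c$. The lower values are (9), rounded down. The upper values come from (12) and (13) in Appendix B, with $m=\sqrt n$ and the indicated $\delta$, and are rounded up. No simulation is involved.

| $c$ | 0.1 | 1 | 10 | 100 |
|---|---|---|---|---|
| lower bound | 0.95 | 0.72 | 0.32 | 0.091 |
| upper bound | 0.98 | 0.85 | 0.45 | 0.130 |
| $\delta$ | 0.025 | 0.2 | 0.8 | 1.7 |

The lower values also hold for finite $n$. For example, whenever $n\ge p$, the risk is at least $0.72\operatorname{Tr}(F_B^{-1})$ for every regular prior and every estimator.

## VI. Conclusion

For invariant frames on Hadamard manifolds, replacing $\operatorname{Tr}(F_B^{-1})$ by a Moreau envelope gives an intrinsic Bayesian Cramér–Rao bound that holds for every estimator. For Gaussian covariance estimation in the Bartlett frame, the best constant in front of the trace is $1-\Theta(p/n)$ when $p\le n$. It is asymptotic to $\frac n{2p}\log^2\frac pn$ when $p/n\to\infty$. We have not determined its exact value at a fixed ratio $p/n$, nor whether some other frame gives a constant that stays bounded away from zero.

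## Appendix A. Proof of Theorem 3

Put $K=F_B^{-1}$ and $\tau=\operatorname{Tr}K$. After an orthogonal change of the basis $(E_a)$, we may assume that $K=\operatorname{diag}(k_a)$. Each $Z_a$ is still upper triangular with real diagonal. Hence $\operatorname{Tr}Z_a^2\ge0$, and

$$1=\|E_a\|^2=2\|Z_a\|^2+2\operatorname{Tr}Z_a^2.\tag{10}$$

Let $P=e^X$, where $X=U\operatorname{diag}(x_1,\dots,x_p)U^H$ with $U$ unitary. Then $d_R(I,P)=\|X\|$. Put

$$\omega^a_{jl}=2\,|(U^HZ_aU)_{jl}|^2.$$

The Killing field is $V_a(P)=Z_aP+PZ_a^H$. Its squared Riemannian norm is

$$2\|P^{-1/2}Z_aP^{1/2}\|^2+2\operatorname{Tr}Z_a^2=\sum_{j,l}\omega^a_{jl}\,e^{-(x_j-x_l)}+2\operatorname{Tr}Z_a^2.$$

By (10), the nonnegative weights $\omega^a_{jl}$ and $2\operatorname{Tr}Z_a^2$ sum to one for each $a$. Write $t_+=\max(t,0)$. Jensen's inequality gives

$$\mathcal E_K(P)\ge\tau\exp\Big(-\frac1\tau\sum_ak_a\beta_a\Big),\qquad\beta_a=\sum_{j,l}\omega^a_{jl}(x_j-x_l)_+.\tag{11}$$

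For fixed $j,l$, consider the real-linear map $\mathcal H_p\to\mathbb C$ that sends $E=Z+Z^H$ to $\sqrt2\,(U^HZU)_{jl}$. It has norm at most one, because $2\|Z\|^2\le\|E\|^2$. Bessel's inequality for its real and imaginary parts gives $\sum_a\omega^a_{jl}\le2$. Using also $\sum_{j,l}\omega^a_{jl}\le1$, we obtain

$$\sum_a\beta_a^2\le\sum_{a,j,l}\omega^a_{jl}(x_j-x_l)_+^2\le2\sum_{j<l}(x_j-x_l)^2\le2p\|X\|^2.$$

By Cauchy–Schwarz,

$$\sum_ak_a\beta_a\le\sqrt{2p\operatorname{Tr}K^2}\,\|X\|=\sqrt{2\gamma\tau}\,\|X\|.$$

With $h=\|X\|\sqrt{2\gamma/\tau}$, inequality (11) yields

$$d_R^2(I,P)+\mathcal E_K(P)\ge\tau\Big(\frac{h^2}{2\gamma}+e^{-h}\Big)\ge\tau\,w(\gamma).$$

Theorem 1 now gives the bound. In the Gaussian model $K\preceq I/n$, so $\gamma\le p/n$. ∎

## Appendix B. Proof of Theorem 4

All lower bounds on $\kappa$ follow from Theorem 3 and the properties of $w$. We prove the upper bounds.

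### A. A scalar function

For $q\ge0$, define

$$u(q)=\min_{\delta\ge0}\Big\{\delta^2+\operatorname{arcosh}^2\big(\cosh\delta+\tfrac12qe^{-\delta}\big)\Big\}.\tag{12}$$

The function $\operatorname{arcosh}^2$ is increasing and concave on $[1,\infty)$, since its derivative at $\cosh\rho$ is $2\rho/\sinh\rho$. Hence $u$ is increasing and concave, with $u(0)=0$.

**Lemma 1.** *The function $u$ has the following properties.*

- *(a) $u(q)\le\frac32\,q\,w(q)$ for all $q>0$.*
- *(b) $u(q)\le q-q^2/12$ for $q\le1$.*
- *(c) $u(q)\le(\frac12+o(1))\log^2q$ as $q\to\infty$.*

*Proof.* (a) Take $\delta=W(q)/2$. Then $\frac12qe^{-\delta}=\delta e^\delta$ and $q\,w(q)=2\delta^2+2\delta$. It suffices to show that

$$\cosh\delta+\delta e^\delta\le\cosh\sqrt{3\delta+2\delta^2}=\sum_{k\ge0}\frac{(3\delta+2\delta^2)^k}{(2k)!}.$$

In the right side minus the left side, the terms of degree at most three sum to $\delta(\frac12-\frac\delta8+\frac{3\delta^2}{80})\ge0$. In degree four, the left coefficient is $\frac5{24}$ and the right one is at least $\frac4{24}+\frac{54}{720}>\frac5{24}$.

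For $k\ge3$, the $k$th summand on the right has coefficients $3\cdot2^{k-2}/(2k-1)!$ and $2^k/(2k)!$ in degrees $2k-1$ and $2k$. These dominate the left coefficients $(2k-1)/(2k-1)!$ and $(2k+1)/(2k)!$.

(b) Take $\delta=q/4$. Use $\operatorname{arcosh}^2t\le2(t-1)$, together with $2(\cosh\delta-1)\le1.01\,\delta^2$ and $e^{-\delta}\le1-\delta+\delta^2/2$. This gives

$$u(q)\le q-\frac{q^2}4+\frac{2.01\,q^2}{16}+\frac{q^3}{32}\le q-\frac{q^2}{12}.$$

(c) For $q\ge1$, take $\delta=\frac12\log q$. Since $\operatorname{arcosh}t\le\log2t$, we get $u(q)\le\delta^2+(\delta+\log3)^2$. ∎

### B. The prior and the estimator

**Lemma 2.** *For $m>0$, put $q=\frac{p-1}{m+n}$ and $\eta=\frac n{m(m+n)}$. Then*

$$\kappa(n,p)\le\frac{u((1+\eta)q)}q\le(1+\eta)\frac{u(q)}q.\tag{13}$$

*Proof.* The second inequality follows from concavity and $u(0)=0$. For the first, factor $T$ uniquely as

$$T=T_0S(b),\qquad S(b)=\begin{pmatrix}I_{p-1}&b\\0&1\end{pmatrix},$$

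where $T_0$ is upper triangular and block diagonal, with blocks of sizes $p-1$ and $1$. In the coordinates $(T_0,b)$, the density of the Lebesgue measure on $\mathcal H_p^{++}$ depends only on the diagonal of $T_0$.

Let $b\sim\mathcal{CN}(0,I/m)$. Let $T_0$ be independent of $b$, with a density that is the square of a smooth function with compact support near $I$.

*The Fisher matrix.* Exactly $2(p-1)$ of the $Z_i$ are supported on the off-diagonal part of the last column. The flows of the corresponding $\Omega_i$ fix $T_0$ and translate $\operatorname{Re}b_j$ or $\operatorname{Im}b_j$ at speed $1/\sqrt2$. Their prior scores are $-\sqrt2\,m\operatorname{Re}b_j$ and $-\sqrt2\,m\operatorname{Im}b_j$, each with second moment $m$.

The remaining $Z_i$ are block diagonal. The corresponding flows multiply $T_0$ on the right and act linearly on $b$. Each of their prior scores is a square-integrable function of $T_0$ plus a quadratic form in $b$. So the prior is regular. Since $(F_B^{-1})_{ii}\ge1/(F_B)_{ii}$,

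$$\operatorname{Tr}(F_B^{-1})\ge\frac{2(p-1)}{m+n}=2q.\tag{14}$$

*The estimator.* Let $y_k'$ consist of the first $p-1$ entries of $y_k$, and let $y_{kp}$ be its last entry. For a fixed $\delta\ge0$, set

$$\Gamma=\sum_k|y_{kp}|^2,\qquad\hat b=\frac{\sum_ky_k'\,\overline{y_{kp}}}{m+\Gamma},\qquad\hat T=S(\hat b)\operatorname{diag}(I_{p-1},e^{-\delta}),$$

and let $\hat\Sigma=\hat T\hat T^H$. Write $y_k=Tz_k$ with independent $z_k\sim\mathcal{CN}(0,I)$.

The loss is continuous in $T_0$. Uniformly for $T_0$ near $I$, it is bounded by a polynomial in $\|b\|$ and the $\|z_k\|$. So as the support of $T_0$ shrinks, the risk converges to its value at $T_0=I$, while (14) remains valid. It suffices to bound that value.

When $T_0=I$, we have $y_k'=z_k'+b\,z_{kp}$ and $y_{kp}=z_{kp}$. Hence

$$b-\hat b=\frac{mb-\sum_kz_k'\,\overline{z_{kp}}}{m+\Gamma},\qquad\mathbb E\|b-\hat b\|^2=(p-1)\,\mathbb E\frac1{m+\Gamma}.$$

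The variable $\Gamma$ has mean $n$ and variance $n$, and

$$\frac1{m+\Gamma}=\frac1{m+n}-\frac{\Gamma-n}{(m+n)^2}+\frac{(\Gamma-n)^2}{(m+n)^2(m+\Gamma)}.$$

Bounding $m+\Gamma$ below by $m$ in the last term gives $\mathbb E\|b-\hat b\|^2\le(1+\eta)q$.

Finally,

$$\hat T^{-1}T=\begin{pmatrix}I_{p-1}&b-\hat b\\0&e^\delta\end{pmatrix}.$$

This matrix has $p-2$ squared singular values equal to $1$. The other two have product $e^{2\delta}$ and sum $1+e^{2\delta}+\|b-\hat b\|^2$. They therefore equal $e^{\delta\pm\rho}$, where

$$\cosh\rho=\cosh\delta+\tfrac12e^{-\delta}\|b-\hat b\|^2.$$

The loss is $2\delta^2+2\rho^2$. By Jensen's inequality, the best $\delta$ gives a risk of at most $2u((1+\eta)q)$. Dividing by (14) proves (13). ∎

### C. Choice of the prior precision

*Part 1.* Take $m=n$, so that $\eta\le\frac12$ and $q\ge c/4$. By Lemma 1(a) and the monotonicity of $w(c)$ and $c\,w(c)$,

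$$\kappa\le\frac{u(3q/2)}q\le\frac94\,w(3q/2)\le\frac94\,w(3c/8)\le6\,w(c).$$

If $n,p\to\infty$, take $m=\sqrt n$ instead. Then $\eta\to0$ and $q/c\to1$, so $\kappa\le(\frac32+o(1))\,w(c)$.

*Part 2.* Take $m=24\max(n,p)$. Then $\eta\le q/24$ and $\min(c,1)/50\le q\le1$. By Lemma 1(b),

$$\kappa\le\Big(1+\frac q{24}\Big)\Big(1-\frac q{12}\Big)\le1-\frac q{24}\le1-\frac{\min(c,1)}{1200}.$$

*Part 3.* Fix $\epsilon>0$ and take $m=\epsilon n$. Then $\eta\le1/\epsilon$ and $q=(1-1/p)\,c/(1+\epsilon)$. As $c\to\infty$ we have $p\ge c\to\infty$, and Lemma 1(c) gives, uniformly in $n$,

$$\kappa\le\frac{u((1+1/\epsilon)c)}q\le(1+\epsilon+o(1))\frac{\log^2c}{2c}.$$

Now let $\epsilon\to0$.

### D. The square-root frame

Take any regular prior and any estimator. Let $D_t=\operatorname{diag}(t,t^2,\dots,t^p)$. Replace $\Sigma$ by $\Sigma_t=D_t\Sigma D_t$, and transform the data and the estimator accordingly. This changes neither the risk nor the score in the Bartlett frame.

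Write $\Sigma_t^{1/2}=D_tTU_t$ with $U_t$ unitary. Since this matrix is Hermitian positive definite, $TU_t$ has positive diagonal and

$$(TU_t)_{jl}=t^{\,l-j}\,\overline{(TU_t)_{lj}}.$$

As $t\to\infty$, the entries below the diagonal tend to zero. Every limit point of $U_t$ is therefore unitary and upper triangular with nonnegative diagonal. Hence $U_t\to I$.

The square-root frame at $\Sigma_t$ is $(D_tT)\,U_tE_iU_t^H\,(D_tT)^H$. Its score is thus the Bartlett score multiplied by an orthogonal matrix that tends pointwise to the identity. By dominated convergence, its Fisher matrix tends to $F_B$. So the best constant in the square-root frame is at most $\kappa(n,p)$. ∎

## Appendix C. Proof of Proposition 1

We use two standard facts about a $p\times p$ complex Wishart matrix with identity scale and $r>p$ degrees of freedom.

- It can be written $AA^H$, where $A$ is lower triangular with independent entries, $A_{jj}^2\sim\mathrm{Gamma}(r-j+1,1)$, and $A_{lj}\sim\mathcal{CN}(0,1)$ for $l>j$. This is the Bartlett decomposition.
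- The trace of its inverse has mean $p/(r-p)$ [17].

By the first fact, the squared norm of column $l$ of $A$ has mean $r+p-2l+1$.

### A. The Fisher matrix

Take $r=\nu$, and write $\Sigma_0^{-1}=LL^H$ with $L$ lower triangular with positive diagonal. Under the prior, $T^{-H}=LA/\sqrt{\nu-p}$. As in [1, App. B], differentiating the log-density along $TET^H$ gives the prior score

$$-(\nu+p)\operatorname{Tr}E+\operatorname{Tr}(EA^HA).$$

For $j<l$, the two basis elements at position $(j,l)$ have scores $\sqrt2\operatorname{Re}(A^HA)_{jl}$ and $\sqrt2\operatorname{Im}(A^HA)_{jl}$. Given column $l$ of $A$, the variable $(A^HA)_{jl}$ is circular Gaussian, with variance equal to the squared norm of that column. The two corresponding diagonal entries of $F_B$ therefore equal $N+p-2l+1$, in agreement with [1].

Put $\Delta=N-p+1\ge2$. Using $(F_B^{-1})_{ii}\ge1/(F_B)_{ii}$ and the substitution $k=p-l$,

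$$\operatorname{Tr}(F_B^{-1})\ge\sum_{l=1}^p\frac{2(l-1)}{N+p-2l+1}=\sum_{k=0}^{p-1}\Big(\frac{2p+\Delta-2}{\Delta+2k}-1\Big)\ge p\log\Big(1+\frac{2p}\Delta\Big)-p.$$

### B. The risk

Given the data, $\Psi^{1/2}\Sigma^{-1}\Psi^{1/2}$ is Wishart with identity scale and $N$ degrees of freedom. Now take $r=N$ and put $M=A^HA/(N+p)$. Since $A^HA$ and $AA^H$ have the same eigenvalues,

$$\mathcal R(\hat\Sigma_{\rm MAP})=\mathbb E\operatorname{Tr}\log^2M.$$

We have $\mathbb EM_{jj}\le1$. Let $A_j$ be the leading $j\times j$ block of $A$. The first $j$ diagonal entries of $(A^HA)^{-1}$ sum to $\operatorname{Tr}\big((A_jA_j^H)^{-1}\big)$, which has mean $j/(N-j)$. Taking differences,

$$\mathbb E(M^{-1})_{jj}=\frac{(N+p)N}{(N-j)(N-j+1)},\qquad\text{so}\qquad\mathbb E(M+M^{-1})_{jj}\le\frac{3N^2}{(N-j)^2}.$$

Now $\log^2\lambda=\operatorname{arcosh}^2\frac{\lambda+\lambda^{-1}}2$, and $\operatorname{arcosh}^2$ is concave. Apply Jensen's inequality to the expected spectral measure of $M$ at $e_j$, and use $\operatorname{arcosh}t\le\log2t$. Since $N\ge p+1$, we obtain

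$$\mathcal R(\hat\Sigma_{\rm MAP})\le\sum_{j=1}^p\log^2\frac{3N^2}{(N-j)^2}\le\int_0^N\log^2\frac{3N^2}{t^2}\,dt=N(\log^23+4\log3+8)<14N.$$

For $\nu=p+1$ we have $N=p+n+1$ and $\Delta=n+2$, which gives the last assertion. ∎
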